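# The Quasi-Polynomial Complexity of Natural Gradient Descent on Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher metric is most often computed in order to precondition a gradient. We determine how many steps this takes in the worst case for softmax classifiers whose logits are affine in $d$ parameters. In this setting natural gradient descent is also Newton's method. Let $R$ be the range over which the logits can vary without exceeding the initial loss. Without damping, the known step bounds are exponential in $R$. We prove a quasi-polynomial bound, for exact or Wolfe line search and for any metric within a constant factor of the Fisher information. We then construct logistic regression problems with $2d+1$ examples on which the exact method needs quasi-polynomially many steps. The worst case is therefore $d^{\Theta(\log R)}$ over a wide range of $R$. Finally, a moving average of Hutchinson's rank-one estimates needs only polynomially many steps in expectation, at one extra backward pass per step.

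## 1 Introduction

A metric tensor on the parameter space of a classifier turns the gradient of the loss into a direction of motion. Consider a model $p(y\mid x,\theta)$ with $C$ classes, logits $z(x,\theta)$ and parameters $\theta\in\mathbb R^d$. On a labeled dataset $\mathcal D$, its loss and its Fisher Information Matrix (FIM) are

$$
\mathcal L(\theta)=-\sum_{(x,y)\in\mathcal D}\log p(y\mid x,\theta),\qquad
\mathcal F(\theta)=\sum_x J_x^\top\,\mathcal I(z(x,\theta))\,J_x. \tag{1}
$$

Here $J_x=\partial z/\partial\theta$, and $\mathcal I(z)=\mathrm{diag}(p)-pp^\top$ with $p=\mathrm{SoftMax}(z)$. Natural gradient descent (NGD; Amari, 1998) is the iteration

$$
\theta_{t+1}=\theta_t+s_t,\qquad s_t=-\eta_tM_t^{-1}g_t,\qquad g_t=\nabla\mathcal L(\theta_t), \tag{2}
$$

where $\eta_t>0$ and $M_t$ is $\mathcal F(\theta_t)$ or an estimate of it.

Sun (2025) bounds $\mathcal F$ through the *core space* of output distributions, and gives an unbiased estimator with bounded relative variance that costs one backward pass. That work leaves open what such guarantees deliver inside an optimizer. To answer this, one must first know what the exact FIM delivers. To our knowledge, this has been unresolved even for affine logits,

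$$
z(x,\theta)=J_x\theta+b_x,
$$

which we assume throughout. This case covers logistic regression, classification heads on frozen features, and networks linearized at pretrained weights. Here $\mathcal F=\nabla^2\mathcal L$, so NGD coincides with Newton's method and with Fisher scoring (Nelder and Wedderburn, 1972).

The difficulty is that the FIM can change by a factor $e^R$ when the logits move by $R$. Existing global bounds for (2) pay this factor (Karimireddy et al., 2018). Polynomial bounds are known for methods that change the direction, through damping or a trust region. We show that the exponential factor is unnecessary for the classical method, and that no polynomial bound holds for it.

Our contributions are:

① A tangent envelope for the core FIM, which limits how much Fisher information a step can destroy.

② A quasi-polynomial upper bound for NGD with line search, valid for every metric estimate with bounded relative error.

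③ A matching lower bound for the exact FIM with exact line search.

④ A polynomial bound for a moving average of Hutchinson's estimates. On the instances in ③, it beats the exact FIM by a superpolynomial factor.

Section 2 studies the core space. Section 3 gives the upper and lower bounds. Section 4 treats estimated metrics. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

### Notations and Conventions

Logarithms are natural unless marked, and $\log^+=\max(\log,0)$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\preceq$ for the Löwner order. Put

$$
\mathrm{osc}(u)=\max_iu_i-\min_iu_i,\qquad \|v\|_{\rm osc}=\max_x\mathrm{osc}(J_xv).
$$

We discard parameter directions that change no prediction. Then $\|\cdot\|_{\rm osc}$ is a norm and $\mathcal F\succ0$.

The *range* $R\ge4$ is any upper bound on the $\|\cdot\|_{\rm osc}$-diameter of $\{\theta:\mathcal L(\theta)\le\mathcal L(\theta_0)\}$. We assume it is finite, so a minimizer $\theta^\star$ exists. The *gap* is $\Gamma_t=\mathcal L(\theta_t)-\mathcal L(\theta^\star)$, and $\mathcal F_t=\mathcal F(\theta_t)$.

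**Table 1.** Worst-case number of steps to reduce the gap from $1$ to $1/5$, for $d^2\le R\le2^{\sqrt d}$.

| Metric $M_t$ | Line search | Steps |
|---|---|---|
| FIM, exact or within a constant factor | exact or Wolfe | $d^{\Theta(\log R)}$ (previously $e^{O(R)}$) |
| FIM with relative error $e^{-R/30}$ | backtracking | $e^{\Omega(R)}$ |
| Moving average of Hutchinson's estimates | exact or Wolfe | $\mathrm{poly}(d,R)$ in expectation |

## 2 Variation of the Metric in the Core Space

Fix logits $z$ and a displacement $u\in\mathbb R^C$. Let

$$
p=\mathrm{SoftMax}(z),\qquad p'=\mathrm{SoftMax}(z+u),\qquad K=\mathrm{KL}(p\,\|\,p').
$$

For $v\in\mathbb R^C$, let $\bar v=v-\mathbb E_pv$, so that $v^\top\mathcal I(z)v=\mathbb E_p\bar v^2$. We begin with two elementary comparisons.

**Lemma 1.** *We have $e^{-\mathrm{osc}(u)}\mathcal I(z)\preceq\mathcal I(z+u)\preceq e^{\mathrm{osc}(u)}\mathcal I(z)$. Moreover, for all $v$,*

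$$
v^\top\mathcal I(z+u)v\le2\,v^\top\mathcal I(z)v+2K\,\mathrm{osc}(v)^2.
$$

The first comparison is the source of the factor $e^R$. It allows a long step to destroy information in every direction. The next lemma shows that much less can be lost.

**Lemma 2 (Tangent Envelope).** *For all $v$,*

$$
0\le e^{2K}v^\top\mathcal I(z+u)v-v^\top\mathcal I(z)v-\mathbb E_p[\bar u\bar v^2]\le\tfrac12(e^{2K}-1)\,\mathrm{osc}(v)^2.
$$

*Along the displacement itself,*

$$
2(p'-p)^\top u\le u^\top\mathcal I(z)u+e^{2K}u^\top\mathcal I(z+u)u.
$$

Up to the factor $e^{2K}$, the core FIM lies above its first-order expansion, however large $u$ is. The first-order term is controlled by the Fisher norm of $u$, which can be tiny even when $\mathrm{osc}(u)$ is large. The second inequality says that, when $K$ is small, any curvature met during a step is visible at one of its endpoints.

## 3 Natural Gradient for Classifiers — Deterministic Analysis

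### 3.1 Steps with Little Progress

Let $a_t=-g_t^\top s_t>0$ be the decrease predicted by the gradient. We require the conditions of Wolfe (1969), with a parameter $\omega\in(0,1/2]$:

$$
\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\omega a_t,\qquad (g_{t+1}-g_t)^\top s_t\ge\omega a_t. \tag{3}
$$

The following facts come from standard self-concordance arguments (Bach, 2010).

**Lemma 3.** *If $\theta$ and $\theta+s$ lie in the initial sublevel set, then*

$$
\mathcal L(\theta+s)\ge\mathcal L(\theta)+\nabla\mathcal L(\theta)^\top s+\frac{\|s\|^2_{\mathcal F(\theta)}}{2R}.
$$

*Consequently $g_t^\top\mathcal F_t^{-1}g_t\ge\Gamma_t/R$. Exact line search satisfies (3) with $\omega=1/(2R)$.*

All our hypotheses are invariant under linear changes of coordinates. By John's theorem (1948), we may choose coordinates in which

$$
\|v\|_{\rm osc}\le\|v\|\le\sqrt d\,\|v\|_{\rm osc}.
$$

In these coordinates, for $0<\mu\le\nu$, define

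$$
\Phi_{\mu,\nu}(\theta)=\log\det(\mathcal F(\theta)+\mu^2I)-\log\det(\mathcal F(\theta)+\nu^2I).
$$

This is a smoothed count of the eigenvalues lying above the window $[\mu^2,\nu^2]$. Its values lie in an interval of length $d\log(\nu^2/\mu^2)$. The numbers $\mu,\nu$ appear only in the analysis.

**Proposition 4.** *Suppose step $t$ satisfies (3), $a_t\le1/2$, and $\sigma_t:=\|s_t\|_{\mathcal F_t}\le\mu$. Then*

$$
\Phi_{\mu,\nu}(\theta_{t+1})-\Phi_{\mu,\nu}(\theta_t)\ge
\log^+\frac{\omega a_t}{2dR^2\mu^2}-d\left(2a_t+\frac{3\sigma_t}{2\mu}+\frac{2a_t}{\nu^2}\right).
$$

To interpret this, ignore polynomial factors and suppose the gap is about one. A natural gradient step with a tiny gain $a$ has squared Fisher length at most $a^2$ at its start, and at least $a$ at its end. It therefore lifts one direction from information $a^2$ to information $a$, and preserves the directions well above $a^2$.

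Only about $\log_2R$ square roots separate $e^{-R}$ from $1$. The spectrum thus behaves like a counter with $\log_2R$ digits, each taking about $d$ values. An unproductive step increments one digit and may erase the lower ones.

### 3.2 The Upper Bound

**Theorem 5 (Quasi-Polynomial Convergence).** *Suppose every step satisfies (3) and, up to a positive rescaling of $M_t$,*

$$
\mathcal F_t\preceq M_t\preceq\kappa\mathcal F_t.
$$

*Let $H=\lceil\log_2R\rceil$ and $Q=200\,d^3R^3\kappa/\omega$. For every $\varepsilon\in(0,1)$, the gap is at most $\varepsilon$ after at most*

$$
Q^4\,(dH)^H\,\bigl(\Gamma_0+\lceil\log_2(1/\varepsilon)\rceil\bigr)
$$

*steps.*

**Remark.** The matrices $M_t$ may be chosen adversarially. No lower bound on the FIM or on the class probabilities is assumed. The numbers of examples and classes enter only through $R$ and $\Gamma_0$. When the initial logits vanish, $\Gamma_0\le|\mathcal D|\log C$.

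### 3.3 Tightness for the Exact FIM

The counter in the analysis can be realized by the exact algorithm.

**Theorem 6 (Tightness of the Upper Bound).** *Let $R$ exceed an absolute constant. Let $L\ge1$ and $d>2L$ be integers with $200\cdot2^Ld\log^2R\le R$. There is a binary logistic regression problem with offsets, with $d$ parameters, $2d+1$ examples, range $R$ and $\Gamma_0\le1$, with the following property. NGD with $M_t=\mathcal F_t$ and exact line search keeps the gap above $1/5$ for at least*

$$
\left(\frac d{2L}\right)^L
$$

*steps.*

The iterates follow the vertices of a slightly deformed cube. Usually one coordinate dominates the natural gradient and crosses the cube. At prescribed times, all coordinates of lower levels tie with it in speed and are carried back to their starting positions.

**Remark.** On these instances, two steps of plain gradient descent with step size one bring the gap below $1/5$.

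**Corollary 7.** *Let $T(d,R)$ be the worst-case number of steps that NGD, with the exact FIM and exact line search, needs to reduce the gap from at most $1$ to at most $1/5$. As $d\to\infty$,*

$$
T(d,R)=d^{\Theta(\log R)}\qquad\text{for } d^2\le R\le2^{\sqrt d}.
$$

*If $\log d=o(\log R)$ and $\log R=d^{o(1)}$, then $T(d,R)=d^{(1+o(1))\log_2R}$.*

The upper bounds are Theorem 5 with $\kappa=1$ and $\omega=1/(2R)$. The lower bounds are Theorem 6 with the largest admissible $L$, which is $\log_2(R/d)-O(\log\log R)$.

## 4 Natural Gradient with Hutchinson's Estimate

Let $\xi_{xy}$ be independent Rademacher or standard Gaussian variables. One backward pass computes

$$
h=\sum_x\sum_{y=1}^C\sqrt{p(y\mid x,\theta)}\;\frac{\partial\log p(y\mid x,\theta)}{\partial\theta}\,\xi_{xy}.
$$

Hutchinson's estimate of the FIM is $hh^\top$. Theorem 11 of Sun (2025), applied along an arbitrary direction $v$, gives

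$$
\mathbb E\,hh^\top=\mathcal F(\theta),\qquad \mathbb E(v^\top h)^4\le3\bigl(v^\top\mathcal F(\theta)v\bigr)^2. \tag{4}
$$

### 4.1 Limitations of Accuracy Guarantees

The vector $\mathcal F^{-1/2}h$ is isotropic and subgaussian. An average of $O(d+\log(1/\delta))$ independent estimates therefore lies between $\mathcal F/2$ and $3\mathcal F/2$ with probability $1-\delta$ (Vershynin, 2018, Theorem 4.6.1). After a union bound over the steps, Theorem 5 applies with $\kappa=3$.

By Theorem 6, accuracy alone cannot give a polynomial guarantee. The next result shows that even the quasi-polynomial guarantee needs the second condition in (3). *Backtracking* takes the largest $\eta_t\in\{1,1/2,1/4,\dots\}$ that satisfies the first condition.

**Proposition 8.** *Let $R$ be sufficiently large and $\omega\in(0,1/2]$. There are a binary problem with $d=2$, four examples, range $R$ and $\Gamma_0\le1$, and metrics with*

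$$
(1-e^{-R/30})\mathcal F_t\preceq M_t\preceq(1+e^{-R/30})\mathcal F_t,
$$

*such that NGD with backtracking keeps the gap above $1/5$ for at least $2^{R/24-3}$ steps.*

### 4.2 A Moving Average with One Probe per Step

The counter of Section 3 runs for so long because the metric forgets its lower digits. A moving average prevents this. For $t\ge1$, draw one fresh vector $h_t$ at $\theta_t$ and set

$$
M_t=(1-\beta)M_{t-1}+\beta h_th_t^\top,\qquad \beta=\frac1{250\,d}. \tag{5}
$$

The inverse can be updated in $O(d^2)$ operations. Sun (2025) suggests such averages on the premise that successive iterates are close. The next theorem does not need that premise, and $M_t$ need not approximate $\mathcal F_t$.

**Theorem 9.** *Suppose $\kappa_0^{-1}\mathcal F_0\preceq M_0\preceq\mathcal F_0$. Run (2) and (5) with a line search satisfying (3). For $0<\varepsilon<\Gamma_0$, the first time $\tau$ with $\Gamma_\tau\le\varepsilon$ satisfies*

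$$
\mathbb E\tau=O\left(d\log\kappa_0+\frac{\Gamma_0}\omega+\frac{d^2R^2}{\omega^2}\log\frac{e\Gamma_0}\varepsilon\right).
$$

**Remark.** Take the instances of Theorem 6 with $R=d^2$, use exact line search, and start from $M_0=e^{-R}I$. The moving average reaches gap $1/5$ in $O(d^{10})$ expected steps. The exact FIM needs $d^{\Omega(\log d)}$ steps.

**Remark.** The gain comes from memory. The fourth-moment bound in (4) is what makes one probe per step sufficient: a direction in which $M_{t-1}$ is far too small is detected with constant probability. Estimates based on sampled labels have no such uniform moment bound.

## 5 Related Work

The closest upper bound is due to Karimireddy et al. (2018). They prove global linear convergence of Newton's method, also with approximate Hessians, in terms of a Hessian stability constant. For (1), that constant is $e^{O(R)}$. Related analyses use generalized self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019) or relative smoothness and convexity (Gower et al., 2019). Shea and Schmidt (2024) study exact line search, with a global rate governed by the condition number. For our problems, these global rates can be exponentially small in $R$.

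Polynomial dependence on $R$ is known for trust regions and ball oracles (Karimireddy et al., 2018; Carmon et al., 2020), regularization paths (Marteau-Ferey et al., 2019) and gradient-dependent damping (Doikov, 2023). We do not improve those algorithms. Theorem 6 shows that line search alone cannot replace their safeguards, and Theorem 5 bounds the cost of omitting them.

Mascarenhas (2008) and Jarre and Toint (2016) construct special objectives on which Newton's method with line search fails to reach a stationary point. Our lower bound concerns a standard loss on which it always converges. The idea of a deformed cube comes from Klee and Minty (1972). Recent work examines other costs of natural gradient, namely its inefficiency relative to Fisher–Rao geometry (Sharon and Kuhnle, 2026) and the sample cost of one step (Bhattacharjee et al., 2026).

Back-propagating random probes to estimate curvature goes back to Martens et al. (2012), and is related to the trace estimator of Hutchinson (1990). Fresh averages of probes give the Newton sketch of Pilanci and Wainwright (2017). Our proof of Theorem 9 adapts the trace and determinant method of Byrd and Nocedal (1989).

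## 6 Conclusion

For softmax classifiers with affine logits, undamped natural gradient descent with line search has quasi-polynomial worst-case complexity. The upper bound survives constant-factor errors in the metric, and the lower bound holds for the exact metric. Averaging one Hutchinson estimate per step gives a polynomial bound.

The results assume exact arithmetic and do not cover logits that are nonlinear in the parameters. We have not optimized the polynomial factors, and the earlier bound $e^{O(R)}$ remains better when $R$ is small. The hard instances are finely tuned and need $R\gg d$, so they do not describe typical data. Backtracking with the exact FIM, and the precise complexity for $R\le d$, remain open.

## A Proof of Lemma 1

Each ratio $p_i'/p_i$ lies in $[e^{-\mathrm{osc}(u)},e^{\mathrm{osc}(u)}]$. The first claim follows because $v^\top\mathcal I(z)v=\min_c\mathbb E_p(v-c)^2$.

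For the second, use $p_i'\le2p_i+2(\sqrt{p_i'}-\sqrt{p_i})^2$ and the Hellinger bound $\sum_i(\sqrt{p_i'}-\sqrt{p_i})^2\le K$. Since $|\bar v_i|\le\mathrm{osc}(v)$,

$$
v^\top\mathcal I(z+u)v\le\mathbb E_{p'}\bar v^2\le2\mathbb E_p\bar v^2+2K\,\mathrm{osc}(v)^2.\qquad\blacksquare
$$

## B Proof of Lemma 2

Let $\psi(t)=\log\mathbb E_pe^{t\bar u}\ge0$. Then

$$
\psi(1)=K,\qquad \psi''(t)=u^\top\mathcal I(z+tu)u,\qquad \int_0^1\psi''=(p'-p)^\top u.
$$

Draw $i,j$ independently from $p$, and put $X=\bar u_i+\bar u_j$. The pairwise formula for a variance gives

$$
e^{2\psi(t)}v^\top\mathcal I(z+tu)v=\tfrac12\mathbb E\bigl[e^{tX}(v_i-v_j)^2\bigr]. \tag{6}
$$

Independence and centering give $\frac12\mathbb E[X(v_i-v_j)^2]=\mathbb E_p[\bar u\bar v^2]$. The expression in the first claim is therefore

$$
\tfrac12\mathbb E\bigl[(e^X-1-X)(v_i-v_j)^2\bigr].
$$

The factor $e^X-1-X$ is nonnegative and has mean $e^{2K}-1$. This proves the first claim.

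By (6) with $v=u$, the function $e^{2\psi}\psi''$ is convex. Hence

$$
\int_0^1\psi''\le\int_0^1e^{2\psi}\psi''\le\tfrac12\bigl(\psi''(0)+e^{2K}\psi''(1)\bigr).\qquad\blacksquare
$$

## C Proof of Lemma 3

Let $\varphi(t)=\mathcal L(\theta+ts)$. By Lemma 1, $e^{Rt}\varphi''(t)$ is nondecreasing. The first claim follows from Taylor's formula and

$$
\int_0^1(1-t)e^{-Rt}\,dt\ge\frac{R-1}{R^2}\ge\frac1{2R}.
$$

Apply it with $s=\theta^\star-\theta_t$ to get

$$
\Gamma_t\le\|g_t\|_{\mathcal F_t^{-1}}\|s\|_{\mathcal F_t}-\frac{\|s\|_{\mathcal F_t}^2}{2R}\le\frac R2\,g_t^\top\mathcal F_t^{-1}g_t.
$$

For exact line search, $\varphi'(1)=0$. Thus $a_t=\int_0^1\varphi''$, which gives the second condition in (3). The loss decreases by $\int_0^1t\varphi''(t)\,dt$. The density proportional to $\varphi''$ on $[0,1]$ has a nondecreasing ratio to $e^{-Rt}$. Its mean is therefore at least that of the truncated exponential, which is $1/R-1/(e^R-1)\ge1/(2R)$. ∎

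## D Proof of Proposition 4

Drop the index $t$, and write $\mathcal F'=\mathcal F(\theta+s)$. Let $K_x$ be the KL divergence from the old prediction at $x$ to the new one. Then

$$
\sum_xK_x=\mathcal L(\theta+s)-\mathcal L(\theta)-g^\top s\le a. \tag{7}
$$

Define

$$
\widetilde{\mathcal F}=\sum_xe^{2K_x}J_x^\top\mathcal I(z(x,\theta+s))J_x.
$$

By (7), (3) and the second part of Lemma 2,

$$
\mathcal F'\preceq\widetilde{\mathcal F}\preceq e^{2a}\mathcal F',\qquad 2\omega a\le\sigma^2+s^\top\widetilde{\mathcal F}s. \tag{8}
$$

Now sum the first part of Lemma 2 over $x$, with displacement $J_xs$ and test vector $J_xv$. Cauchy–Schwarz bounds the sum of the cubic terms in absolute value by $\sigma\|v\|_{\mathcal F}\|v\|_{\rm osc}$. Also $e^{2K_x}-1\le4K_x$, since $K_x\le1/2$. Therefore

$$
-\sigma\|v\|_{\mathcal F}\|v\|\le v^\top(\widetilde{\mathcal F}-\mathcal F)v\le\sigma\|v\|_{\mathcal F}\|v\|+2a\|v\|^2. \tag{9}
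$$

We have $2\mu\|v\|_{\mathcal F}\|v\|\le v^\top(\mathcal F+\mu^2I)v$. So every eigenvalue of $\widetilde{\mathcal F}+\mu^2I$ relative to $\mathcal F+\mu^2I$ is at least $1-\sigma/(2\mu)\ge e^{-\sigma/\mu}$.

Let $X=\omega a/(2dR^2\mu^2)$. If $X>1$, then $\sigma^2\le\omega a$, and (8) gives $s^\top\widetilde{\mathcal F}s\ge\omega a$. Meanwhile $s^\top(\mathcal F+\mu^2I)s\le2dR^2\mu^2$. The largest relative eigenvalue is then at least $X$. Using $\widetilde{\mathcal F}\preceq e^{2a}\mathcal F'$, we obtain

$$
\log\frac{\det(\mathcal F'+\mu^2I)}{\det(\mathcal F+\mu^2I)}\ge\log^+X-d\left(\frac\sigma\mu+2a\right).
$$

The upper bound in (9), together with $\mathcal F'\preceq\widetilde{\mathcal F}$, gives

$$
\log\frac{\det(\mathcal F'+\nu^2I)}{\det(\mathcal F+\nu^2I)}\le d\left(\frac\sigma{2\nu}+\frac{2a}{\nu^2}\right).
$$

Subtract and use $\nu\ge\mu$. ∎

## E Proof of Theorem 5

Fix $\gamma\in(0,1]$, and consider only steps with $\Gamma_t\ge\gamma$. By the hypothesis on $M_t$ and Lemma 3,

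$$
\sigma_t^2\le s_t^\top M_ts_t=\frac{a_t^2}{g_t^\top M_t^{-1}g_t}\le\frac{\kappa R}\gamma a_t^2. \tag{10}
$$

By (3) and Lemma 1, $\omega a_t\le e^R\sigma_t^2$. Hence

$$
a_t>\gamma e^{-R}/Q. \tag{11}
$$

**Levels.** Put $B=dH$, and define

$$
\ell_0=3\log Q,\qquad \ell_{j+1}=(2-1/H)\ell_j-\log Q,\qquad \alpha_j=\gamma e^{-\ell_j}.
$$

Since $H\ge2$, induction gives $\ell_{j+1}-\ell_j\ge\frac12\log Q$. As $\sqrt Q\ge2B$, it follows that $2B\alpha_{j+1}\le\alpha_j$.

We also have $\ell_{j+1}-2\log Q\ge(2-1/H)(\ell_j-2\log Q)$ and $(2-1/H)^H\ge2^{H-1}\ge R/2$. Thus $\ell_H\ge R+\log Q$. By (11), no step has $a_t\le\alpha_H$.

Call a sequence of consecutive steps a *$j$-run* if all its steps have $a_t\le\alpha_j$.

**Claim.** *Every $j$-run has at most $B^{H-j}-1$ steps and satisfies $\sum a_t\le2B\alpha_j$.*

We use downward induction on $j$. The case $j=H$ was just proved. In a $j$-run with $j<H$, call a step *marked* if $a_t>\alpha_{j+1}$.

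Suppose there are at least $B$ marked steps. Cut the run just after the $B$-th. What remains consists of $B$ marked steps and $B$ possibly empty $(j+1)$-runs. By induction,

$$
\sum a_t\le B\alpha_j+2B^2\alpha_{j+1}\le2B\alpha_j. \tag{12}
$$

Apply Proposition 4 to these steps with

$$
\mu=2d\alpha_j\sqrt{\kappa R/\gamma},\qquad \nu^2=4d\alpha_j.
$$

Its hypotheses hold. Indeed $a_t\le\alpha_j\le Q^{-3}$, and (10) gives $\sigma_t/\mu\le a_t/(2d\alpha_j)\le1$. Moreover,

$$
\nu^2/\mu^2=e^{\ell_j}/(d\kappa R)\in[1,e^{\ell_j}],
$$

so $\Phi_{\mu,\nu}$ can increase by at most $d\ell_j$ in total.

The negative term in Proposition 4 has size at most

$$
2da_t+\frac{5a_t}{4\alpha_j}\le\frac{3a_t}{2\alpha_j}.
$$

By (12), these terms total at most $3B$. Each marked step contributes a positive term of at least

$$
\log\frac{\omega\alpha_{j+1}}{2dR^2\mu^2}=2\ell_j-\ell_{j+1}-\log\frac Q{25}=\frac{\ell_j}H+\log25.
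$$

Since $\log25>3$, the total increase exceeds $B\ell_j/H=d\ell_j$. This is a contradiction.

So there are at most $B-1$ marked steps. The length of the run is then at most

$$
B-1+B(B^{H-j-1}-1)=B^{H-j}-1,
$$

and its sum is bounded as in (12). This proves the claim.

**Counting steps.** By the claim with $j=0$ and by (3), any $B^H$ consecutive steps with gap at least $\gamma$ lower the loss by at least $\omega\gamma/Q^3$.

Hence at most $B^H(1+\Gamma_0Q^3/\omega)$ steps start with $\Gamma_t\ge1$, and none do if $\Gamma_0<1$. At most $B^H(1+2Q^3/\omega)$ steps start with $\gamma\le\Gamma_t<2\gamma$. Sum over $\gamma=2^{-i}$ for $1\le i\le\lceil\log_2(1/\varepsilon)\rceil$, and use $3/\omega\le Q$. ∎

## F Proof of Theorem 6

Put

$$
G=4\log^2R,\qquad W=R/5,\qquad k=\lceil d/(2L)\rceil-1\ge1,\qquad m=2kL<d.
$$

The hypothesis says that $W\ge10\cdot2^LdG$. In this proof, $O^*$ hides a factor $R^c$ with $c$ an absolute constant, and $o(1)$ refers to $R\to\infty$. In particular, $O^*(e^{-G})=o(1)$.

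**Construction.** Give each index $i\in\{1,\dots,m\}$ the level $\ell(i)=\lceil i/(2k)\rceil$. Group the indices into pairs $(1,2),(3,4),\dots$, and let $i^+$ be the even member of the pair containing $i$. Define slopes and speeds by

$$
r_i=\exp\bigl(-(2^{L-\ell(i)+1}-1)dG\bigr),\qquad \rho_i=e^{(d-i)G}/r_i.
$$

Direct substitution gives

$$
\begin{aligned}
&e^{-W/5}\le r_i/\rho_i\le r_i\le e^{-G},\qquad r_i\rho_i\ge e^G,\\
&r_i\ge r_j\ \text{ and }\ r_i\rho_i\le e^{-G}r_j\rho_j\qquad\text{if } i>j,\\
&\rho_jr_i\le e^{-G}r_j\qquad\text{if }\ell(i)<\ell(j).
\end{aligned} \tag{13}
$$

Define $\phi_j\in\mathbb R^m$ by

$$
(\phi_j)_i=\begin{cases}(-1)^{j+1}(1+\rho_{j^+})\,r_i/r_j&\text{if }\ell(i)<\ell(j),\\0&\text{otherwise.}\end{cases}
$$

Its entries have size at most $2e^{-G}$. The two vectors belonging to a pair are opposite.

Let $f(t)=\log(1+e^t)$ and $f_0(t)=f(t)+f(-t)$. Write $\theta=(\zeta,w)\in\mathbb R^{d-m}\times\mathbb R^m$, and set

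$$
\mathcal L=\sum_qf_0(\zeta_q)+f(W-r^\top w)+\sum_{i=1}^m\Bigl[f\bigl(\log(r_i/\rho_i)-w_i\bigr)+f\bigl(\log r_i+w_i+\phi_i^\top w-W\bigr)\Bigr].
$$

Each occurrence of $f$ is the cross-entropy of one binary example, and there are $2d+1$ of them. We call the two bracketed terms the *lower wall* and the *upper wall* of $i$. Start at $\zeta=(2,0,\dots,0)$ and $w=0$.

**Range and gap.** Let $\mathcal L_w$ be the part of the loss that depends on $w$, and let $Z=\max_i|w_i|$. We have $\mathcal L_w(0)=W+O^*(e^{-G})$. Since $f(t)\ge\max(t,0)$,

$$
\mathcal L_w(w)\ge W-O^*(e^{-G})Z+\max\{0,Z-6W/5\}.
$$

So $w=0$ is within $o(1)$ of minimizing $\mathcal L_w$. As $f_0(t)-f_0(0)=2\log\cosh(t/2)$, we get $\Gamma_0=2\log\cosh1+o(1)<1$.

On the initial sublevel set, $Z\le2W$ and $|\zeta_q|\le3$. Every feature vector has $\ell_1$-norm at most $1+o(1)$, so the diameter is at most $5W=R$.

Whenever $\zeta_1\ge1$, the gap is at least $2\log\cosh(1/2)>1/5$. For the remark after the theorem, two unit gradient steps take $\zeta_1$ below $0.7$. They do not increase $\mathcal L_w$, whose Hessian is at most $I$.

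**The counter.** A *state* is a vector $c\in\{0,1\}^m$. Starting from $c=0$, repeat the following move.

1. Let $j$ be the smallest index with $c_j=0$.
2. Let $S=\{i:\ell(i)<\ell(j)\}$ if $j$ is even, and $S=\varnothing$ if $j$ is odd.
3. Set $c_j=1$, and set $c_i=0$ for all $i\in S$.

In every reachable state, the ones in each level form an initial segment. The only pair that can contain exactly one $1$ is $(j-1,j)$, and it does so precisely when $j$ is even.

The number $N_\ell$ of moves needed to fill the first $\ell$ levels satisfies $N_0=0$ and $N_\ell=(k+1)N_{\ell-1}+2k$. The total number of moves is therefore

$$
N=2\bigl((k+1)^L-1\bigr)\ge\left(\frac d{2L}\right)^L.
$$

We show that NGD follows the counter. Suppose the current point is $w=Wc+\delta$, where $c$ is reachable and not all ones, $|\delta_i|\le1/W$, and $|\zeta_q|\le3$. Let $j$ and $S$ describe the next move.

**The direction.** Use the linear coordinates $\bar w_i=w_i+c_i\phi_i^\top w$. This map and its inverse differ from the identity by $O^*(e^{-G})$. We have $r^\top w=\lambda^\top\bar w$, where

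$$
\lambda_i=\begin{cases}-\rho_jr_i&i\in S,\\r_i&i\notin S.\end{cases}
$$

To check this, we need $r=\lambda+\sum_qc_q\lambda_q\phi_q$. Completed pairs cancel in the sum, because their members have equal $\lambda_q$ and opposite $\phi_q$. If $j$ is even, the remaining term $r_{j-1}\phi_{j-1}$ equals $(1+\rho_j)r_i$ on $S$ and vanishes elsewhere.

The *near wall* of $i$ is its lower wall if $c_i=0$, and its upper wall otherwise. It depends only on $\bar w_i$. Since $f(W-t)=W-t+f(t-W)$, we can write $\mathcal L=\mathcal L_{\rm main}+\mathcal L_{\rm far}$, where

$$
\mathcal L_{\rm main}=W+\sum_qf_0(\zeta_q)-\lambda^\top\bar w+\text{(near walls)}.
$$

This part is separable in $(\zeta,\bar w)$. Its gradient entries are $O(1)$, and its diagonal Hessian entries are $\Omega(e^{-W/5})$. The convex remainder $\mathcal L_{\rm far}$ has gradient and Hessian of size $O^*(e^{-W})$.

Let $v$ and $v_0$ be the Newton directions of $\mathcal L$ and $\mathcal L_{\rm main}$ in these coordinates. Then

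$$
v-v_0=-(\nabla^2\mathcal L)^{-1}\bigl(\nabla\mathcal L_{\rm far}+\nabla^2\mathcal L_{\rm far}\,v_0\bigr)=O^*(e^{-3W/5}).
$$

For $t\le0$, both $f'(t)$ and $f''(t)$ equal $e^t(1+O(e^t))$. Computing $v_0$ one coordinate at a time gives

$$
v_i=\begin{cases}
\rho_ie^{\delta_i}\bigl(1+O^*(e^{-G})\bigr)&c_i=0,\\
-\rho_je^{-\delta_i}\bigl(1+O^*(e^{-G})\bigr)&i\in S,\\
O(1)&c_i=1,\ i\notin S.
\end{cases} \tag{14}
$$

The $\zeta$-components are $O(1)$. Normalize the direction as $u=v/v_j$. By (13), we have $u_j=1$ and $u_i=-e^{-\delta_i-\delta_j}+O^*(e^{-G})$ on $S$, while all other components are $O^*(e^{-G})$. These last three statements also hold in the original coordinates.

**The line search.** Move by $tu$ with $t\in[W-1,W+1]$. Then $w_j=t+\delta_j$, the coordinates in $S$ are $O(1)$, and the other coordinates change by $O^*(e^{-G})$. We list all contributions to the derivative of the loss in $t$, using (13) and (14).

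- The linear term of $j$ contributes $-r_j$.
- The upper wall of $j$ contributes $r_je^{t-W+\delta_j}(1+O^*(e^{-G}))$.
- For $i\in S$, the linear term and both walls contribute $O(\rho_jr_i)=O(e^{-G}r_j)$.
- For $i\ne j$ with $c_i=0$, we have $i>j$. The linear term and the near wall contribute $O(r_i\rho_i/\rho_j)=O(e^{-G}r_j)$.
- Every other coordinate of $\mathcal L_{\rm main}$ contributes $O(1/\rho_j)=O(e^{-G}r_j)$.
- The remaining walls and $f(r^\top w-W)$ contribute $O^*(e^{-W})=O^*(e^{-G}r_j)$.

The derivative is thus

$$
r_j\bigl(e^{t-W+\delta_j}-1+O^*(e^{-G})\bigr).
$$

By convexity, exact line search selects $t=W-\delta_j+O^*(e^{-G})$.

**Accumulated error.** Write the new point as $Wc'+\delta'$, where $c'$ is the next state. For $i\in S$,

$$
\delta_i'=W+\delta_i-(W-\delta_j)e^{-\delta_i-\delta_j}+O^*(e^{-G}).
$$

Hence there is a fixed $\iota=O^*(e^{-G})$ such that each $\zeta_q$ changes by at most $\iota$, and

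$$
|\delta_j'|\le\iota,\qquad
|\delta_i'|\le3W(|\delta_i|+|\delta_j|)+\iota\quad(i\in S),\qquad
|\delta_i'|\le|\delta_i|+\iota\quad\text{otherwise.}
$$

By induction, after $n\le N$ steps,

$$
|\delta_i|\le n\iota\ \text{ if }c_i=1,\qquad |\delta_i|\le(7W)^{L-\ell(i)}n\iota\ \text{ if }c_i=0.
$$

For a reset coordinate, this uses $c_i=1$ before the move and $\ell(j)>\ell(i)$.

It remains to check that the errors stay within the assumed bounds. We have $N\le2d^L$, $d\le R$ and $L\le\log_2R$. Therefore

$$
(7W)^LN\iota\le2(2R^2)^{\log_2R}\,O^*(e^{-4\log^2R})=o(1),
$$

because $2/\log2<4$. So $|\delta_i|\le1/W$, $|\zeta_q|\le3$ and $\zeta_1\ge1$ hold throughout all $N$ steps. ∎

## G Proof of Proposition 8

Let $W=R/3$ and $k=\lfloor W/8\rfloor$. With $f$ and $f_0$ as in Appendix F, take

$$
\mathcal L(\zeta,w)=f_0(\zeta)+f(w-W)+f(-w-W),
$$

and start at $(2,W/2)$. The initial gap is below one. The sublevel set has $|\zeta|\le3$ and $|w|\le W+1$, so its diameter is at most $R$.

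Suppose $\zeta\in[1,2]$ and $w=\pm W/2$. The exact natural gradient direction is $v^\star=(-\sinh\zeta,\,O(1))$, and $\mathcal F_{ww}\le2e^{-W/2}$. Put

$$
v=(-\sinh\zeta,\,-2^{k+1}w).
$$

Then $\|v\|_{\mathcal F}=\Omega(1)$ and $\|v-v^\star\|_{\mathcal F}=O(2^kWe^{-W/4})$. For large $W$, the ratio of the second norm to the first is at most $e^{-W/10}$.

Let $U$ be a multiple of a reflection that sends $\mathcal F^{1/2}v$ to $\mathcal F^{1/2}(v^\star-v)$. It is symmetric, and its spectral norm is that ratio. So $M=\mathcal F^{1/2}(I+U)\mathcal F^{1/2}$ has the required accuracy, and $-M^{-1}g=v$.

Every trial step $\eta\ge2^{1-k}$ reaches $|w|\ge3W/2$ and is rejected. The step $\eta=2^{-k}$ sends $w$ to $-w$, which leaves that part of the loss unchanged. Its actual and predicted decreases both equal

$$
(1+o(1))\,2^{-k}f_0'(\zeta)\sinh\zeta,
$$

since $w$ contributes only $O(We^{-W/2})$ to the prediction. This step is accepted.

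Each step lowers $\zeta$ by at most $4\cdot2^{-k}$. So $\zeta\ge1$, and the gap exceeds $1/5$, for at least $2^{k-2}\ge2^{R/24-3}$ steps. ∎

## H Proof of Theorem 9

We may replace $\tau$ by its minimum with a fixed integer, and pass to the limit at the end. Conditional expectations at time $t$ are taken just before drawing $h_t$, when $\theta_t$ and the event $\{\tau\ge t\}$ are known. By Lemma 1, $\mathcal F_t\preceq e^R\mathcal F_0$ for all $t$.

**The metric is rarely too small.** Let $\chi_t$ be the largest eigenvalue of $M_{t-1}^{-1}\mathcal F_t$. By (4) and the Paley–Zygmund inequality, for each fixed $v$,

$$
\Pr\bigl[(v^\top h_t)^2\ge\tfrac12v^\top\mathcal F_tv\bigr]\ge\tfrac1{12}.
$$

Choose $v$ to be a top eigenvector. By Cauchy–Schwarz, $h_t^\top M_{t-1}^{-1}h_t\ge\chi_t/2$ with conditional probability at least $1/12$.

The matrix determinant lemma gives

$$
\log\det M_t-\log\det M_{t-1}\ge-2\beta d+\log\bigl(1+\beta h_t^\top M_{t-1}^{-1}h_t\bigr).
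$$

When $\chi_t>2/\beta$, the last term has conditional mean at least $(\log2)/12>1/18$.

In the other direction, $\mathbb E\,\mathrm{tr}(\mathcal F_0^{-1}M_\tau)\le d(1+\beta e^R\mathbb E\tau)$. The AM–GM and Jensen inequalities then give

$$
\mathbb E\log\frac{\det M_\tau}{\det M_0}\le d(\log\kappa_0+R+\beta\mathbb E\tau).
$$

Combining the two estimates,

$$
\mathbb E\#\{1\le t\le\tau:\chi_t>2/\beta\}\le54\beta d\,\mathbb E\tau+18d(R+\log\kappa_0). \tag{15}
$$

**The metric is rarely too large.** Define slower averages by $A_0=\mathcal F_0$, $D_0=\Gamma_0$ and

$$
A_t=(1-\beta/2)A_{t-1}+\tfrac\beta2\mathcal F_t,\qquad D_t=(1-\beta/2)D_{t-1}+\tfrac\beta2\Gamma_t.
$$

The sequence $D_t$ is nonincreasing, and $D_t\ge\Gamma_t$. Let $Y_t=\mathrm{tr}(A_t^{-1}M_t)$, so that $Y_0\le d$. Since $A_t\succeq(1-\beta/2)A_{t-1}$, the conditional mean of $Y_t$ is at most

$$
(1-\beta/2)Y_{t-1}+\beta\,\mathrm{tr}(A_t^{-1}\mathcal F_t).
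$$

Apply $1-x\le-\log x$ to the eigenvalues of $(1-\beta/2)A_t^{-1}A_{t-1}$ to get

$$
\tfrac\beta2\,\mathrm{tr}(A_t^{-1}\mathcal F_t)\le\log\frac{\det A_t}{\det A_{t-1}}+\beta d.
$$

Sum up to $\tau$ and use $A_\tau\preceq e^RA_0$. This yields

$$
\tfrac\beta2\,\mathbb E\sum_{t<\tau}Y_t\le d+2dR+2\beta d\,\mathbb E\tau,
$$

and hence

$$
\mathbb E\#\{t<\tau:Y_t>40d\}\le\tfrac1{10}\mathbb E\tau+O(dR). \tag{16}
$$

Call a step $1\le t<\tau$ *regular* if $\chi_t,\chi_{t+1}\le2/\beta$ and $Y_t\le40d$. By (15) and (16), the expected number of other steps is at most

$$
\tfrac35\mathbb E\tau+O\bigl(d(R+\log\kappa_0)\bigr). \tag{17}
$$

**Regular steps make progress.** We split the regular steps into three kinds.

First, at most $2\Gamma_0/\omega$ steps have $a_t>1/2$, by (3).

Second, if $\Gamma_t<D_t/2$, then $D_{t+1}\le(1-\beta/4)D_t$. This happens $O(d\log(e\Gamma_0/\varepsilon))$ times before $\tau$.

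Third, suppose $a_t\le1/2$ and $\Gamma_t\ge D_t/2$. By the equality in (7), the KL divergences from the predictions at $\theta^\star$ to those at $\theta_i$ sum to $\Gamma_i$. Averaging the second part of Lemma 1 over the past iterates gives

$$
v^\top A_tv\le2v^\top\mathcal F(\theta^\star)v+2D_t\|v\|_{\rm osc}^2.
$$

Take $v=\theta_t-\theta^\star$. Lemma 3 gives $v^\top\mathcal F(\theta^\star)v\le2R\Gamma_t$, so $v^\top A_tv\le3R^2D_t$. Consequently,

$$
v^\top M_tv\le Y_t\,v^\top A_tv\le240\,dR^2\Gamma_t.
$$

By convexity, $\Gamma_t\le g_t^\top v$. Cauchy–Schwarz then gives

$$
g_t^\top M_t^{-1}g_t\ge\frac{\Gamma_t}{240\,dR^2}.
$$

Inequality (8) holds for every step satisfying (3). Since $\mathcal F_t\preceq2\chi_tM_t$ and $\mathcal F_{t+1}\preceq\chi_{t+1}M_t$, it yields

$$
2\omega a_t\le s_t^\top\mathcal F_ts_t+e\,s_t^\top\mathcal F_{t+1}s_t\le\frac{10}\beta\,s_t^\top M_ts_t=\frac{10\,a_t^2}{\beta\,g_t^\top M_t^{-1}g_t}.
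$$

By (3), the gap falls by at least

$$
\omega a_t\ge\frac{\omega^2\beta}{1200\,dR^2}\,\Gamma_t.
$$

So there are $O(d^2R^2\omega^{-2}\log(e\Gamma_0/\varepsilon))$ steps of the third kind. Adding the three counts to (17) and solving for $\mathbb E\tau$ proves the theorem. ∎
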